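\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{An order $4/3$ barrier for a multi-mesh scheme\\ for the quantile hedging problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

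\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of the finite difference scheme of B\'en\'ezet, Chassagneux and Reisinger for the quantile hedging price, in which every control has its own mesh in the probability variable. Let $\delta$ be the space step, $h$ the smallest time step, and $\eps=h+(\delta^3h)^{2/7}+\delta^{4/3}$. In the Black--Scholes model with driftless log-price and zero driver, for a class of monotone payoffs containing the put, we prove that the maximal error on fine grids is at least a multiple of $\eps$, whatever the controls and the artificial viscosity. On uniform time grids, with enough controls and no artificial viscosity, this bound is attained up to a factor $\log^4(1/\eps)$. The best order in $\delta$ is thus $4/3$ in this model, while the inverse CFL condition $\delta\le Mh$ of the original analysis limits it to $1$. We also show that this condition is not needed for convergence in Black--Scholes markets with a Lipschitz driver $f(t,y,z)$, provided the artificial viscosity vanishes.
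\end{abstract}

\section{Introduction}

In this work, we ask how accurate the scheme of B\'en\'ezet, Chassagneux and Reisinger \cite{BCR} for the \emph{quantile hedging price} can be made. This price, studied by F\"ollmer and Leukert \cite{FL}, is the least capital from which a claim can be covered with a prescribed probability $p$.

Let $W$ be a one-dimensional Brownian motion, $\mu\ge0$ and $\sigma>0$. The log-price and the wealth associated with a predictable square-integrable strategy $\nu$ are
\[
X_s=x+\mu(s-t)+\sigma(W_s-W_t),\qquad Y_s=y-\int_t^sf(r,Y_r,\nu_r)\ud r+\int_t^s\nu_r\ud W_r,
\]
and the price of the payoff $g$ is
\[
v(t,x,p):=\inf\big\{y\ge0:\ \exists\nu,\ Y_T\ge0\text{ and }\P(Y_T\ge g(X_T))\ge p\big\}.
\]
Following \cite{BET}, one treats the success probability as a martingale $P$ in $[0,1]$ whose volatility $a$ is a control. For fixed $a$, the pair $(X,P)$ diffuses in a single direction. With space step $\delta$ and time step $h$, the scheme of \cite{BCR} exploits this as follows.
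\begin{enumerate}
\item Each control $a$ in a finite set $K$ receives its own mesh of $[0,1]$, with $N\approx\sigma/(|a|\delta)$ cells, so that the diffusion runs along diagonals.
\item On each mesh, one implicit step is made with a three-point stencil and a Lax--Friedrichs viscosity $\theta\delta^2/h$.
\item The results are interpolated linearly in $p$ and minimised over $a$.
\end{enumerate}

Convergence is proved in \cite{BCR}, without a rate, under conditions that include the inverse CFL condition $\delta\le Mh$. The choice of the parameters in relation to each other, and error estimates for the full discretisation, are left open there. For piecewise constant policies without space discretisation, error bounds go back to \cite{Kry,JPR}. They were recently obtained for quantile hedging in linear markets in \cite{BNP}, with any order below $1/8$. The use of several meshes is analysed in \cite{RF}, where linear interpolation contributes a term $O(\delta^2/h)$. This suggests that $h\asymp\delta$ is the best choice and that order one is the limit. On a single mesh, the width of monotone stencils is known to depend on rational approximation of the diffusion direction \cite{Koc,Rei}. The superposition of meshes in \cite{BCR} avoids wide stencils, but we shall see that rational approximation reappears in the transfer between meshes.

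Our first contribution is a lower bound. We take $\mu=0$ and $f=0$, so that no upwinding is involved, and a monotone payoff such as the put. For every control set, every $\theta$ and all fine grids, the error is at least a multiple of
\begin{equation}\label{eq eps}
\eps:=h+(\delta^3h)^{2/7}+\delta^{4/3}\asymp
\begin{cases}
h&\text{if }h\ge\delta^{6/5},\\
(\delta^3h)^{2/7}&\text{if }\delta^{5/3}\le h\le\delta^{6/5},\\
\delta^{4/3}&\text{if }h\le\delta^{5/3}
\end{cases}
\end{equation}
(Theorem \ref{th lower}).

Our second contribution is that, in the same model, all three regimes are sharp up to a factor $\log^4(1/\eps)$. This requires a uniform time grid, a rich control set and small $\theta$ (Theorem \ref{th upper}). The minimisation over meshes therefore removes most of the interpolation error, and the scheme can beat order one.

Our third contribution concerns general $\mu\ge 0$ and Lipschitz drivers $f(t,y,z)$. As the control set becomes dense and the meshes are refined, the scheme converges to $v$ with no lower bound on $h$ other than $\theta\delta^2/h\to0$ (Theorem \ref{th conv}).

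The exponents have a simple heuristic explanation. During a time $H$ the optimal control moves by $\sqrt H$. An accuracy $H$ thus requires changing $N$ by about $n=\sqrt H/\delta$ once in every such period. Passing from $N$ to $N+m$ at a node $p$ costs $\delta^2\|mp\|$, where $\|\cdot\|$ is the distance to $\Z$. Among $n$ candidates and $H/h$ dates, the least value of $\|mp\|$ is about $h/(nH)$. Equating the total cost $\delta^2h/(nH^2)$ with $H$ gives $H=(\delta^3h)^{2/7}$. But $P$ must also meet a fraction with denominator at most $n$ during the period. This needs $\sqrt H\gtrsim n^{-2}$, that is, $H\gtrsim\delta^{4/3}$.

We know of no earlier error bound, from above or from below, for this fully discrete scheme. The proofs use three known ideas: the Neyman--Pearson solution of \cite{FL}, the reading of an implicit step as an exponential time \cite{Carr}, and the treatment of the unknowns for different controls as a system \cite{BJ,RF}.

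Section \ref{se conv} defines the scheme and proves its convergence. Section \ref{se order} contains the two error bounds, and Section \ref{se concl} lists what remains open. Three auxiliary lemmata are proved in the appendix.

\paragraph{Notations}
We write $|D|$ for the Lebesgue measure of $D\subset\R$ and $D^k$ for its closed $k$-neighbourhood. The standard normal distribution function is $\Phi$, and $I:=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Positive constants $c,C$ may change from line to line and never depend on the discretisation parameters. The notation $A\asymp B$ means $cB\le A\le CB$.

\section{Convergence without an inverse CFL condition}\label{se conv}

We work throughout under the following assumption.
\begin{itemize}
\item[$(H)$] The payoff $g$ is non-negative, bounded and Lipschitz. The driver $f(t,y,z)$ is $L$-Lipschitz, non-increasing in $y$, and $f(t,0,0)=0$.
\end{itemize}
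This covers the market with different borrowing and lending rates used in \cite{BCR}. Unlike \cite{BCR}, we do not let $f$ depend on $x$. Set
\begin{gather*}
F^a\varphi:=-\mu\varphi_x-\tfrac12\big(\sigma^2\varphi_{xx}+2a\sigma\varphi_{xp}+a^2\varphi_{pp}\big)-f(t,\varphi,\sigma\varphi_x+a\varphi_p),\\
\mathcal H\varphi:=\sup_{a\in\R}\frac{-\varphi_t+F^a\varphi}{1+a^2}.
\end{gather*}
As recalled in \cite[Section 1]{BCR}, $v$ continuously attains the boundary values
\begin{equation}\label{eq bc}
v(t,x,0)=0,\qquad v(t,x,1)=V(t,x),\qquad v(T,x,p)=pg(x),
\end{equation}
where $V$ is the super-replication price and $v(T,\cdot)$ stands for $v(T-,\cdot)$. We use the following consequence of \cite[Theorems 3.1 and 3.2]{BC}. A bounded, non-negative, upper (resp.\ lower) semi-continuous viscosity subsolution (resp.\ supersolution) of $\mathcal H\varphi=0$ on $[0,T)\times\R\times(0,1)$ with the boundary values \eqref{eq bc} lies below (resp.\ above) $v$.

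\subsection{Scheme definition and convergence result}

Let $K\subset\R\setminus\{0\}$ be finite and non-empty, $\delta>0$, $\theta\ge0$ and $\pi=\{0=t_0<\dots<t_\kappa=T\}$. Put $h_j:=t_{j+1}-t_j$, $h:=\min_jh_j$ and $|\pi|:=\max_jh_j$. The controls are encoded by the signed integers
\[
\cN:=\big\{\operatorname{sgn}(a)\lceil\sigma/(|a|\delta)\rceil:\ a\in K\big\},
\]
which we call \emph{meshes}. The mesh $N$ carries the control $\sigma/(\delta N)$ and the nodes $\Gamma_N:=[0,1]\cap N^{-1}\Z$. Linear interpolation from $\Gamma_N$ is denoted by $\mathcal I_N$.

At $(x,p)\in\delta\Z\times\Gamma_N$, let $\iota:=N^{-1}\1_{\{0<p<1\}}$ and $w^\pm:=w(x\pm\delta,p\pm\iota)$, and define
\begin{align*}
\cS_j^N[w,\varphi]:={}&\frac{w-\varphi(x,p-\mu h_j\iota/\delta)}{h_j}-\mu\frac{w^+-w}{\delta}\\
&-\Big(\frac{\sigma^2}2+\frac{\theta\delta^2}{h_j}\Big)\frac{w^++w^--2w}{\delta^2}-f\Big(t_j,w,\sigma\frac{w^+-w^-}{2\delta}\Big).
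\end{align*}
The scheme of \cite[Section 3]{BCR}, including its boundary equations, reads
\begin{equation}\label{eq scheme}
v_\kappa(x,p)=pg(x),\qquad \cS_j^N[w_j^N,v_{j+1}]=0,\qquad v_j=\min_{N\in\cN}\mathcal I_Nw_j^N .
\end{equation}
We always suppose that $L\delta\le\sigma$ and $\mu|\pi|\le\delta$. Then $\cS_j^N$ is non-increasing in $w^\pm$ and $\varphi$, even for $\theta=0$, and it increases by at least $m/h_j$ when a constant $m\ge0$ is added to $w$. Hence $w\mapsto w-r\cS_j^N[w,\varphi]$ is an order-preserving contraction of $\ell^\infty$ for small $r>0$. It follows that \eqref{eq scheme} has a unique bounded solution and that, for bounded functions,
\begin{equation}\label{eq comp}
\cS_j^N[w,\varphi]\le0\le\cS_j^N[w',\varphi']\ \text{ and }\ \varphi\le\varphi'\quad\Longrightarrow\quad w\le w'.
\end{equation}

\begin{Theorem}\label{th conv}
Consider a sequence of parameters along which $|\pi|$, $\delta$, $\theta\delta^2/h$ and $\delta\max_{a\in K}|a|$ tend to $0$, and $\operatorname{dist}(a,K)\to0$ for every $a\in\R$. Then $v_j(x,p)-v(t_j,x,p)\to0$, uniformly in $(j,p)$ and locally uniformly in $x$.
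\end{Theorem}

\begin{Remark}
On a uniform grid, the least value of $\theta$ allowed in \cite{BCR} is $hL/(2\delta)$. For this value $\theta\delta^2/h\to0$, however small $h$ is.
\end{Remark}

\subsection{Proof of Theorem \ref{th conv}}

We follow \cite{BS}, but apply the argument to the unknowns $w_j^N$. Let $\overline v$ be the upper semi-limit of $v_j$. Let $\underline w$ be the lower semi-limit of $w_j^N$, taken over all $N\in\cN$ and all nodes. Since $\min_{\cN}|N|\to\infty$, the lower semi-limit of $v_j$ is at least $\underline w$. It suffices to prove $\overline v\le v\le\underline w$.

\medskip\noindent
1. \emph{Boundary values.} Call $(B_j)$ an upper barrier if the $B_j$ are bounded and concave in $p$, $B_\kappa\ge v_\kappa$, and $\cS_j^N[B_j,B_{j+1}]\ge0$ for all $j,N$. By \eqref{eq comp} and induction, $w_j^N$ and $v_j$ then lie below $B_j$. Convex lower barriers are defined symmetrically. The constants $0$ and $|g|_\infty$ are barriers. The function $V_j(x):=v_j(x,1)$ is an upper barrier.

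Let $B_j:=|g|_\infty e^{\lambda(T-t_j)}\sqrt p$. At an interior node $p=l/|N|$, we have $|B_j^\pm-B_j|\le B_j/l$ and $B_j^++B_j^--2B_j\le-B_j/(4l^2)$. If $\lambda|\pi|\le1$, this gives
\[
\cS_j^N[B_j,B_{j+1}]\ge B_j\Big(\frac\lambda2-\frac{2\mu+L\sigma}{\delta l}+\frac{\sigma^2}{8\delta^2l^2}\Big),
\]
which is non-negative for $\lambda$ large, depending only on $\mu,\sigma,L$. The inequality at $p\in\{0,1\}$ is immediate, so $B$ is an upper barrier. The same computation shows that $V_j(x)-B_j(1-p)$ is a lower barrier.

Next fix $x_0$ and $\eta>0$, and take $\psi\in C_b^\infty$ with $\psi\ge|g-g(x_0)|$ and $\psi(x_0)\le\eta$. The functions
\[
pg(x_0)\pm\big[\psi(x)+\eta p(1-p)+\Lambda(T-t_j)\big]
\]
are barriers for $\Lambda$ large, independently of the parameters. Indeed, at an interior node the second difference of $\eta p(1-p)$ contributes at least $\eta\sigma^2/(\delta N)^2$ with the favourable sign, while the unfavourable terms are bounded by $C(1+1/|\delta N|)$. At a boundary node they are bounded by $C$.

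These last barriers give the terminal condition. In particular $V_j\to V$ by \cite{BS}, as $V_j$ solves a monotone, stable and consistent scheme in $x$ alone. Thus $\overline v$ and $\underline w$ take the values \eqref{eq bc}.

\medskip\noindent
2. \emph{Supersolution property.} Let a smooth $\varphi$ touch $\underline w$ strictly from below at a point of $[0,T)\times\R\times(0,1)$. If $\varphi_{pp}\le0$ there, letting $a\to\infty$ gives $\mathcal H\varphi\ge0$. Otherwise $\varphi$ is convex in $p$ on a small ball. Let $m$ be the minimum of $w_j^N-\varphi$ over all $N\in\cN$ and all nodes in this ball. Along a subsequence, $m\to0$ and the minimisers converge to the contact point. Near this point, convexity yields
\[
v_{j+1}\ge\min_{N'}\mathcal I_{N'}\varphi(t_{j+1},\cdot)+m\ge\varphi(t_{j+1},\cdot)+m.
\]
At a minimiser, with $a=\sigma/(\delta N)$, monotonicity and Taylor's formula give
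\[
0\le\cS_j^N[\varphi(t_j,\cdot)+m,\varphi(t_{j+1},\cdot)+m]=-\varphi_t+F^a\varphi+o(1+a^2).
\]
Dividing by $1+a^2$, we obtain $\mathcal H\varphi\ge0$.

\medskip\noindent
3. \emph{Subsolution property.} Fix $a\ne0$ and choose $N\in\cN$ with $\sigma/(\delta N)\to a$. The upper semi-limit of $w_j^N$ is at least $\overline v$, since $v_j\le\mathcal I_Nw_j^N$. It is also at most $\overline v$. To see this, fix $(t,x,p)$ and $\eta>0$. There is $\psi\in C_b^\infty(\R^2)$ with $\psi(x,p)\le\overline v(t,x,p)+\eta$ which eventually dominates $v_{j+1}$ for all $t_j$ near $t$. Then $w_j^N\le\psi+Ch_j$ by \eqref{eq comp}.

Let now $\varphi$ touch $\overline v$ strictly from above, and let $m$ be the maximum of $w_j^N-\varphi$ over the nodes in a small ball. Along a subsequence, $m\to0$ and the maximisers converge to the contact point. At a maximiser, with $r:=\mu h_j/\delta\in[0,1]$, the inequality $v_{j+1}\le\mathcal I_Nw_{j+1}^N$ gives
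\[
v_{j+1}(x,p-r/N)\le m+(1-r)\varphi(t_{j+1},x,p)+r\varphi(t_{j+1},x,p-1/N).
\]
The right-hand side is $m+\varphi(t_{j+1},x,p-r/N)+O(h_j\delta)$. As in step 2, we deduce $-\varphi_t+F^a\varphi\le0$. Since $a\ne0$ is arbitrary, $\mathcal H\varphi\le0$. The comparison result of \cite{BC} ends the proof.\qed

\section{Application to the driftless model: the order of the scheme}\label{se order}

We now specialise the model. The normalisation $\sigma=T=1$ below is obtained by scaling.

\begin{Assumption}\label{ass}
We have $\mu=0$, $f=0$ and $\sigma=T=1$. The payoff $g$ satisfies $(H)$, is non-increasing and non-constant, and $g''$ is a finite signed measure.
\end{Assumption}

The put payoff of \cite[Section 4]{BCR} satisfies these conditions. Recall $\eps$ from \eqref{eq eps}. Set $\gamma:=2\theta\delta^2\kappa$, which equals $2\theta\delta^2/h$ on a uniform grid, and
\[
\Err_J:=\sup\big\{|v_0(x,p)-v(0,x,p)|:\ x\in J\cap\delta\Z,\ p\in[0,1]\big\}.
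\]

\begin{Theorem}\label{th lower}
Let Assumption \ref{ass} hold and let $J$ be a compact interval of positive length. There is $c>0$, depending only on $g$ and $J$, such that for all $K$, all $\theta\ge0$ and all $\pi,\delta$ with $|\pi|,\delta\le c$,
\[
\Err_J\ge c\big(\min(\gamma,1)+h+(\delta^3h)^{2/7}+\delta^{4/3}\big).
\]
\end{Theorem}

\begin{Theorem}\label{th upper}
Let Assumption \ref{ass} hold, let $\pi$ be uniform, and let $\cN$ contain all integers in $[1,\delta^{-3}]$. There are $c,C>0$, depending only on $g$, such that for $h,\delta\le c$ and all $\theta\ge0$,
\[
\Err_\R\le C\big(\gamma+\eps\log^4(1/\eps)\big).
\]
\end{Theorem}

Taking $\theta=0$ and $h\asymp\delta^{5/3}$ in Theorem \ref{th upper}, we get the following.

\begin{Corollary}
In the setting of Theorem \ref{th lower} and for small $\delta$, the infimum of $\Err_J$ over $K$, $\theta$ and all grids with $|\pi|\le c$ lies between $c\delta^{4/3}$ and $C\delta^{4/3}\log^4(1/\delta)$. Under the restriction $\delta\le Mh$, it is at least $c\delta/M$.
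\end{Corollary}

\subsection{A probabilistic representation}

From now on, $X$ denotes the random walk started at $x\in\delta\Z$ which makes each of the jumps $\pm\delta$ at rate $1/(2\delta^2)$. It is a martingale with $\langle X\rangle_t=t$, and the Berry--Esseen theorem gives
\begin{equation}\label{eq BE}
\sup_y\big|\P(X_t\le y)-\Phi((y-x)/\sqrt t)\big|\le C\delta/\sqrt t .
\end{equation}
Let $0=\rho_0<\dots<\rho_\kappa=:\rho$ be \emph{decision times}, independent of $X$, whose increments are independent and exponential with means $\bar h_j:=h_j+2\theta\delta^2$. Then
\begin{equation}\label{eq rho}
\E\rho=1+\gamma,\qquad h\le\varsigma:=\operatorname{Var}\rho\le(1+\gamma)^2|\pi|,\qquad\E(\rho-\E\rho)^4\le9\varsigma^2 .
\end{equation}

A \emph{strategy} chooses a mesh $N\in\cN$ at each $\rho_j$, $j<\kappa$, using the past and possibly independent randomisation. We write $N_t$ for the mesh in force and $(\cF_t)$ for the filtration. The process $P$ starts from $P_{0-}=p$. At each of these decision times it is \emph{rounded}: it moves at random to one of its two neighbours in $\Gamma_N$, with unchanged mean. The variance of a rounding satisfies
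\begin{equation}\label{eq var}
\frac{\|NP\|}{2N^2}\le\frac{\|NP\|(1-\|NP\|)}{N^2}\le\frac{\|NP\|}{N^2},
\end{equation}
the middle term being its exact value. Between decision times, $(X,P)$ follows the diagonals of the mesh. Denoting by $R$ the sum of the rounding errors, we have
\[
P_t=p+\int_0^ta_{r-}\ud X_r+R_t,\qquad a_t:=\frac{\1_{\{t<\rho,\ 0<P_t<1\}}}{\delta N_t},\qquad N_tP_t\in\Z .
\]
The martingales $R$ and $X$ are orthogonal. Moreover, $P$ remains a martingale conditionally on all the decision times.

\begin{Lemma}\label{le rep}
(i) We have $v_0(x,p)=\min\E[g(X_\rho)P_\rho]$, the minimum being over all strategies.

(ii) Let $\gamma\le1$, $x^\star\in\R$, $p=\Phi(x-x^\star)$ and $\chi:=\1_{\{X_\rho\ge x^\star\}}$. Uniformly in $x$ and $x^\star$,
\[
v_0(x,p)-v(0,x,p)=\min\E\big[|g(X_\rho)-g(x^\star)|\,|P_\rho-\chi|\big]+O(\gamma+\varsigma+\delta^2).
\]
\end{Lemma}

\begin{proof}
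(i) The equation for $w_j^N$ is $w-\bar h_j(w^++w^--2w)/(2\delta^2)=v_{j+1}$. This is the resolvent equation of $(X,P)$ on the mesh $N$ for an exponential time of mean $\bar h_j$. The operator $\mathcal I_N$ is the expectation over the rounding. Thus \eqref{eq scheme} is the dynamic programming equation of the stated problem.

(ii) Let $G:=(g(x^\star)-g)^+$. Since $g$ is non-increasing and $\E P_\rho=p$,
\[
\E[g(X_\rho)P_\rho]=pg(x^\star)-\E G(X_\rho)+\E\big[|g(X_\rho)-g(x^\star)|\,|P_\rho-\chi|\big].
\]
The same identity for $x+W_1$, which is the Neyman--Pearson argument of \cite{FL}, gives $v(0,x,p)=pg(x^\star)-\E G(x+W_1)$. The total mass of $|G''|$ is bounded uniformly in $x^\star$, so Lemma \ref{le walk} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{th lower}}

We first treat the terms $\gamma$ and $h$ at the boundary $p=1$. We then show that an accurate strategy must track a given diffusion, and that the meshes limit the quality of this tracking. Throughout, $|\pi|$ and $\delta$ are small.

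\begin{Lemma}\label{le boundary}
Either $\Err_J\ge c$, or $\gamma\le1$ and $\gamma+\varsigma\le C(\Err_J+\delta^2)$.
\end{Lemma}

\begin{proof}
Let $U(t,x):=\E g(x+W_t)$. By Lemma \ref{le walk}, the error at $p=1$ is $\E U(\rho,x)-U(1,x)+O(\delta^2)$.

The functions $U_t(1,\cdot)$ and $U_{tt}(1,\cdot)$ are linearly independent on $J$. Indeed, a linear relation extends to $\R$ by analyticity. It is then excluded by taking Fourier transforms, because $U_x(1,\cdot)$ is integrable with non-zero integral. For the same reason, $U(t,\cdot)\not\equiv U(1,\cdot)$ on $J$ when $t\ne1$.

For $\gamma\le1$, Taylor's formula and \eqref{eq rho} give
\[
\E U(\rho,x)-U(1,x)=\gamma U_t(1,x)+\tfrac12(\varsigma+\gamma^2)U_{tt}(1,x)+O(\gamma^3+\varsigma^{3/2}).
\]
Hence the second alternative holds when $\gamma\le\gamma_0$, for some $\gamma_0\in(0,1]$.

Let $\gamma>\gamma_0$. As $U$ and $tU_t$ are bounded, $|U(t,x)-U(t',x)|\le C|t/t'-1|$. Therefore $\E U(\rho,x)=U(1+\gamma,x)+O(|\pi|^{1/2})$. The continuous function $t\mapsto\sup_J|U(t,\cdot)-U(1,\cdot)|$ is positive on $[1+\gamma_0,\infty)$. It stays away from $0$ at infinity, since $U_x(t,\cdot)\to0$ uniformly while $U(1,\cdot)$ is strictly decreasing. Thus $\Err_J\ge c$.
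\end{proof}

We may assume the second alternative. Fix $x^\star$ with $g'(x^\star)<0$. By monotonicity,
\begin{equation}\label{eq margin}
|g(y)-g(x^\star)|\ge c\min(|y-x^\star|,1),\qquad y\in\R.
\end{equation}
Fix $x\in J\cap\delta\Z$, and set
\[
u(t,y):=\Phi\Big(\frac{y-x^\star}{\sqrt{1-t}}\Big),\qquad p:=u(0,x),\qquad\alpha_t:=u_y(t,X_t).
\]
The \emph{tracking error} of a strategy is
\[
e:=\E\int_0^{1/2}(a_t-\alpha_t)^2\ud t+\E R_{1/2}^2 .
\]

\begin{Lemma}\label{le track}
An optimal strategy satisfies $e\le C(\Err_J+\delta^2)$.
\end{Lemma}

\begin{proof}
Let $\cG$ be generated by $\cF_{1/2}$ and all the decision times, and let
$\mathcal R:=\E[|g(X_\rho)-g(x^\star)||P_\rho-\chi|\mid\cG]$. Lemmata \ref{le rep} and \ref{le boundary} give $\E\mathcal R\le C(\Err_J+\delta^2)$.

On $\{\rho\ge3/4\}$, the bounds \eqref{eq BE} and \eqref{eq margin} imply, for $0<y\le1$,
\[
\E[|P_\rho-\chi|\mid\cG]\le C(y+\delta+\mathcal R/y),\qquad
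\big|\E[\chi\mid\cG]-u(\tfrac12,X_{1/2})\big|\le C(\delta+|\rho-1|).
\]
We optimise in $y$ and use $\E[P_\rho\mid\cG]=P_{1/2}$ and $\P(\rho<3/4)\le16\varsigma$. This yields
\[
\E|P_{1/2}-u(\tfrac12,X_{1/2})|^2\le C(\Err_J+\delta^2).
\]
On $[0,1/2]\times\R$, the function $u$ has bounded derivatives and $u_t+\frac12u_{yy}=0$. So $u(t,X_t)$ has drift $O(\delta^2)$, and its jumps differ from those of $\int\alpha_{t-}\ud X_t$ by $O(\delta^2)$. Consequently
\[
P_{1/2}-u(\tfrac12,X_{1/2})=\int_0^{1/2}(a_{t-}-\alpha_{t-})\ud X_t+R_{1/2}+O(\delta)\quad\text{in }L^2,
\]
and the claim follows by orthogonality.
\end{proof}

\begin{Proposition}\label{pr arith}
There are $c_1,c_2\in(0,1]$ with the following property, for small $\delta$. If $\delta^{3/2}\le H\le\delta^{6/5}$ and some strategy satisfies $e\le c_1H$, then
\begin{enumerate}
\item[(i)] $H\ge c_2\delta^{4/3}$;
\item[(ii)] if moreover $H\ge\delta^{4/3}$, then $H\ge c_2(\delta^3h)^{2/7}$.
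\end{enumerate}
\end{Proposition}

\begin{proof}
1. \emph{The control moves.} Let $s\in[1/8,1/4]$ and $t:=s+H$. By \eqref{eq BE}, the event
\[
\Omega_*:=\big\{X_s-x^\star\in[1,2],\ \sqrt H\le|X_t-X_s|\le2\sqrt H\big\}
\]
has probability at least some $p_0>0$. When $X_s-x^\star\in[1,2]$, we have $2a_0\le\alpha_s\le1/2$ for a constant $a_0>0$, and $|u_{yy}(s,X_s)|\ge c$. So there are constants $c_3\le1\le C_3$ with
\[
c_3\sqrt H\le|\alpha_t-\alpha_s|\le C_3\sqrt H\quad\text{on }\Omega_*.
\]
On $\{X_s-x^\star\in[1,2]\}$, define the $\cF_s$-measurable windows
\[
\cW:=\Big\{N:\Big|\frac1{\delta N}-\alpha_s\Big|\le2C_3\sqrt H\Big\},\qquad
\cW^+:=\Big\{N:\Big|\frac1{\delta N}-\alpha_s\Big|\le3C_3\sqrt H\Big\}.
\]
Elements of $\cW^+$ satisfy $1\le\delta N\le1/a_0$. Any two of them differ by at most $n:=6C_3\sqrt H/(a_0^2\delta)$.

\medskip\noindent
2. \emph{Choice of $s$.} For $r>0$, let
\[
D(r):=\{p'\in[0,1]:\ \|mp'\|\le r\text{ for some integer }1\le m\le n\}.
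\]
Covering by intervals gives $|D(r)^\delta|\le4(nr+n^2\delta)$. By \eqref{eq occP},
\[
\E\int_0^\infty\1_{\{P_{t'}\in D(r),\ a_{t'}\ge a_0\}}\ud t'\le C(nr+n^2\delta).
\]
Set $\eta:=H^2/\delta^2$, and let $\beta\in(0,1)$ be a constant to be chosen. Averaging over $s$, we find one value for which all the following hold:
\begin{align}
\E(a_s-\alpha_s)^2+\E(a_t-\alpha_t)^2&\le Cc_1H,\label{eq s1}\\
\E\int_s^t(a_r-\alpha_r)^2\ud r+\E(R_t-R_s)^2&\le Cc_1H^2,\label{eq s2}\\
\P\big(P_s\in D(\beta/n),\ a_s\ge a_0\big)&\le C(\beta+n^2\delta),\label{eq s3}\\
\E\int_s^t\1_{\{P_r\in D(\eta),\ a_r\ge a_0\}}\ud r&\le CH(n\eta+n^2\delta).\label{eq s4}
\end{align}
Define
\begin{align*}
\Omega_0&:=\{X_s-x^\star\in[1,2],\ P_s\notin D(\beta/n)\}\in\cF_s,\\
\Omega_1&:=\Omega_0\cap\{a_t\ne0,\ N_s\in\cW,\ N_t\in\cW,\ N_s\ne N_t\}.
\end{align*}
The event $\Omega_1$ contains the part of $\Omega_*\cap\Omega_0$ on which $|a_s-\alpha_s|$ and $|a_t-\alpha_t|$ are less than $c_3\sqrt H/2$. Note that $n^2\delta\le C\delta^{1/5}$. By \eqref{eq s1} and \eqref{eq s3}, we can fix $\beta$ so that $\P(\Omega_1)\ge p_0/2$ for all small $c_1$ and $\delta$. We also record that
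\begin{equation}\label{eq sep}
\text{on $\Omega_0$, the numbers $NP_s-i$, for $(N,i)\in\cW\times\Z$, are $\beta/n$-separated.}
\end{equation}

\noindent
3. \emph{Proof of (i).} For $N\in\cW$, consider the martingale $Y^N:=NP-X/\delta$, for which $\|Y^N\|=\|NP\|$. We have
\[
|Y_t^N-Y_s^N|\le Z:=\frac{|P_t-P_s-\alpha_s(X_t-X_s)|+2C_3\sqrt H|X_t-X_s|}{a_0\delta}.
\]
Since $\E(\alpha_r-\alpha_s)^2\le CH$ for $r\in[s,t]$, the bound \eqref{eq s2} gives
\begin{equation}\label{eq Z}
\E Z^2\le C(H/\delta)^2 .
\end{equation}
On $\Omega_1$, take $N=N_t$. Then $Y_t^N\in\Z$, whereas $\|Y_s^N\|=\|(N_t-N_s)P_s\|>\beta/n$. Hence $Z>\beta/n$ on $\Omega_1$, and $p_0/2\le C(nH/\delta)^2\le CH^3/\delta^4$. This proves (i).

\medskip\noindent
4. \emph{Proof of (ii).} Let $H\ge\delta^{4/3}$. Then
\begin{equation}\label{eq rel}
\sqrt H\le\eta\le H/\delta,\qquad n\delta\le C\eta,\qquad nH/\delta\ge1 .
\end{equation}
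On $\Omega_1$, the mesh is changed to an element $N$ of $\cW$ at some decision time $r\in(s,t]$, and $a_{r-}\ne0$. If $\|NP_{r-}\|>\eta$, the rounding has variance at least $\eta a_0^2\delta^2/2=a_0^2H^2/2$, by \eqref{eq var}. By \eqref{eq s2}, the expected number of such changes is at most $Cc_1$. We fix $c_1$ so that this is at most $p_0/4$. Let
\[
\mathcal T:=\big\{r\in(s,t]:\ a_{r-}\ne0\text{ and }\|NP_{r-}\|\le\eta\text{ for some }N\in\cW\setminus\{N_{r-}\}\big\}.
\]
With probability at least $p_0/4$, the event $\Omega_0$ occurs and a decision time falls in $\mathcal T$. This set is predictable and the decision times have intensity at most $1/h$. Therefore
\begin{equation}\label{eq T}
p_0h/4\le\E\big[|\mathcal T|\1_{\Omega_0}\big].
\end{equation}

We split $\mathcal T$ according to the current mesh. If $N_{r-}\in\cW^+$, then $\|NP_{r-}\|=\|(N-N_{r-})P_{r-}\|$, so $P_{r-}\in D(\eta)$ and $a_{r-}\ge a_0$. By \eqref{eq s4} and \eqref{eq rel}, these times contribute at most $CHn\eta$ to \eqref{eq T}.

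If $N_{r-}\notin\cW^+$, a jump of $X$ moves $Y^N$ by $\delta N|a_{r-}-1/(\delta N)|\ge\sqrt H$, for every $N\in\cW$. We apply \eqref{eq occY} to each $Y^N$, with $k=\sqrt H\le\eta$ and $D=\{y:\|y\|\le\eta\}$. By \eqref{eq sep}, on $\Omega_0$,
\[
\sum_{N\in\cW}\big|D^k\cap[Y_s^N-Z,Y_s^N+Z]\big|\le4\eta\,\#\{(N,i):|NP_s-i|\le Z+2\eta\}\le C\eta\big(1+n(Z+\eta)\big).
\]
By \eqref{eq Z} and \eqref{eq rel}, the remaining times therefore contribute at most
\[
\frac{C\delta^2\eta}{H}\,\E\big[Z+nZ(Z+\eta)\big]\le CHn\eta .
\]
Thus $h\le CHn\eta\le CH^{7/2}/\delta^3$, which is (ii).
\end{proof}

We can now conclude. Taking $H=c_2\delta^{4/3}/2$ in (i) shows that $e\ge c\delta^{4/3}$ for every strategy. If $h\le\delta^{6/5}$, take $H=c_2(\delta^3h)^{2/7}/2$. Either $H<\delta^{4/3}$, or (ii) shows that $e>c_1H$. In both cases $e\ge c(\delta^3h)^{2/7}$. If $h>\delta^{6/5}$, then $(\delta^3h)^{2/7}\le h$. Since $h\le\varsigma$, Lemmata \ref{le boundary} and \ref{le track} give $\gamma+\eps\le C(\Err_J+\delta^2)$. The term $\delta^2$ is absorbed by $\delta^{4/3}$, and Theorem \ref{th lower} follows.\qed

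\begin{Remark}\label{re interp}
The proof uses only that a rounding preserves the mean, ends in $\Gamma_N$, and obeys the lower bound in \eqref{eq var}. Rounding to the two neighbours has the least variance among all laws on $\Gamma_N$ with a given mean. So Theorem \ref{th lower} also holds if $\mathcal I_N$ is replaced by any linear operator with non-negative weights that reproduces affine functions.
\end{Remark}

\subsection{Proof of Theorem \ref{th upper}}

We build a strategy which changes mesh only when $P$ is close to certain fractions. Near a fraction with denominator $q$, changing $N$ by a multiple of $q$ causes little rounding.

\medskip\noindent
1. \emph{Reduction.} We may assume $\gamma\le1$, as the error is at most $|g|_\infty$. Then $\bar h:=\bar h_j\le2h$ and $\varsigma\le4h$. For $p\in\{0,1\}$ the claim follows from Lemma \ref{le walk}. Let $p=\Phi(x-x^\star)$. The expectation in Lemma \ref{le rep}(ii) is non-negative and at most a constant times
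\[
\E[(X_\rho-x^\star)(\chi-P_\rho)]=\E(X_\rho-x^\star)^+-(x-x^\star)p-\E\int_0^\rho a_t\ud t .
\]
By Lemma \ref{le walk}, $\E(X_\rho-x^\star)^+=(x-x^\star)p+I(p)+O(\gamma+\eps)$. With $\ell:=\log(1/\eps)$, it is thus enough to find a strategy such that
\begin{equation}\label{eq goal}
\E\int_0^\rho a_t\ud t\ge I(p)-C\eps\ell^4 .
\end{equation}
We only use positive meshes, so $a\ge0$ and we may assume $I(p)\ge\eps$. Recall that
\[
I'=-\Phi^{-1},\qquad I''=-1/I,\qquad I''''=-(1+2I'^2)/I^3 .
\]
In particular $|I'|\le\sqrt{2\ell}$ wherever $I\ge\eps/2$.

\medskip\noindent
2. \emph{Stations.} Let $\bar\delta:=\max(\delta,\eps)\le\eps^{3/4}$, $d:=\bar\delta^2/\eps$ and $b:=\eps^{3/2}/\bar\delta$. The definition of $\eps$ gives
\begin{equation}\label{eq par}
\eps\le d\le\sqrt\eps,\qquad\bar\delta\le b\le\sqrt\eps,\qquad\delta^2\le\eps d,\qquad\delta b\le\eps^{3/2},\qquad\frac d{b\eps}+\frac1\eps\le\frac2h .
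\end{equation}
Consider the \emph{cells} $[\Phi(id),\Phi((i+1)d))$ for integers $|i|\le2\sqrt\ell/d$. They cover $\{I\ge\eps/2\}$. In each cell choose a fraction $s$ of least denominator $q_s$, called a \emph{station}. The cell of $s$ has length $\asymp dI(s)\ge c\eps^3$. Lemma \ref{le denom} then gives
\begin{equation}\label{eq stations}
\sum_sq_s^2d^2I(s)^2\le C\ell^2,\qquad\sum_sd\le C\sqrt\ell .
\end{equation}

\noindent
3. \emph{The strategy.} Let $\tau_t:=\bar h\,\#\{j:\rho_j>t\}\le2$ be the expected remaining time, and set
\[
a_t^*:=I(P_t)/\sqrt{\tau_t},\qquad\omega_t:=\sqrt{\eps\ell^3/\tau_t}.
\]
The mesh is constant during \emph{cycles}. A cycle opens at time $0$ and whenever a station is \emph{selected}. Let $X^\circ,\tau^\circ,\omega^\circ$ be the values of $X,\tau,\omega$ at the opening, and $P^\circ$ the value of $P$ just before it is rounded. Let $q$ be the denominator of the selected station, with $q=1$ for the first cycle. Put
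\[
a^\circ:=I(P^\circ)/\sqrt{\tau^\circ},\qquad N^\circ:=1/(\delta a^\circ),\qquad y^\circ:=q/N^\circ .
\]
In the first cycle, and whenever $y^\circ>\sqrt d$, the new mesh is $\lceil N^\circ\rceil$. Otherwise it is the integer in $[N^\circ,N^\circ+q)$ which is congruent to the previous mesh modulo $q$.

A station $s$ is \emph{within reach} if $|P-s|\le ab$. At each decision time at most one station is selected, and each station within reach is selected with probability $\bar h\lambda$, where
\[
\lambda:=c_0\frac{d\sqrt{\tau^\circ}}{b\eps}.
\]
A cycle becomes \emph{abnormal} when its duration reaches $A\eps\ell$, or $|X-X^\circ|$ reaches $A\ell\sqrt\eps$, or $\tau^\circ-\tau$ reaches $4A\eps\ell$. Let $\zeta$ be the first time at which $I(P)<\eps$, or $\tau<\eps\ell^4$, or the current cycle is abnormal. After $\zeta$ the mesh is never changed, and below we only consider times up to $\zeta$. The absolute constants $c_0$ and $A$ are fixed in steps 4 and 5, and $\eps$ is then taken small.

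\medskip\noindent
4. \emph{Estimates within a cycle.} We have $I(P^\circ)\ge\eps$ and $\tau^\circ\ge\eps\ell^4/2$, hence $\omega^\circ\le\sqrt{2/\ell}$. Also $1/N^\circ\le\delta/\sqrt\eps\le\sqrt d$. The mesh $N$ of the cycle thus satisfies
\[
0\le N/N^\circ-1\le\min(y^\circ,\sqrt d).
\]
In particular $N\le C/(\delta\eps)\le\delta^{-3}$, so $N\in\cN$.

During the cycle, $P$ is an affine function of $X$ with slope $a\le a^\circ$. Call $\{|X-X^\circ|\le2A\ell\sqrt\eps\}$ the \emph{range} of the cycle. There $|P-P^\circ|\le3Aa^\circ\ell\sqrt\eps$, and the bound on $I'$ gives $|I(P)/I(P^\circ)-1|\le5A\omega^\circ$. Likewise $|\tau/\tau^\circ-1|\le5A\omega^\circ$. For small $\eps$, the quantities $I(P),\tau,a,a^*$ are therefore within a factor $2$ of $I(P^\circ),\tau^\circ,a^\circ,a^\circ$ respectively. Moreover $\xi:=a/a^*-1$ satisfies
\begin{equation}\label{eq xi}
|\xi|\le C\big(\min(y^\circ,\sqrt d)+A\omega\big).
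\end{equation}

Measured in the variable $X$, the cells in the range have length $\asymp d\sqrt{\tau^\circ}$, and each station is within reach on an interval of radius $b$. These comparisons involve neither $A$ nor $c_0$. So at most $C(1+b/(d\sqrt{\tau^\circ}))$ stations are within reach at once. Selections occur at a total rate $k(X_t)$, where
\begin{equation}\label{eq k}
k\le Cc_0\Big(\frac d{b\eps}+\frac1\eps\Big).
\end{equation}
By \eqref{eq par}, we can fix $c_0$ so that $\bar hk\le1$. The strategy is then well defined.

\medskip\noindent
5. \emph{Abnormal cycles are rare.} Consider a time before $\zeta$, taken as the time origin. Let $m$ be an integer such that $m\delta$ is close to a large fixed multiple of $\sqrt\eps$. Let $\Lambda$ be the set of the $2m+1$ sites of $\delta\Z$ nearest to the current position. Since $d,b\le\sqrt\eps$ and $b\ge\delta$,
\[
\sum_{x'\in\Lambda}k(x')\asymp\lambda\cdot\frac{\sqrt\eps}{d\sqrt{\tau^\circ}}\cdot\frac b\delta=\frac{c_0}{\delta\sqrt\eps}.
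\]
Let $S$ be the time the walk takes to move by $2m\delta$, so that $\E S\le C\eps$. The expected time spent before $S$ at a given site of $\Lambda$ is at least $m\delta^2$ when starting from the centre. It is at most $2m\delta^2$ from any starting point. Hence $\mathcal K:=\int_0^S(k\1_\Lambda)(X_t)\ud t$ satisfies $\E\mathcal K\ge c$ and, by the Markov property, $\E\mathcal K^2\le C$. The Paley--Zygmund and Markov inequalities give $\P(\mathcal K\ge c,\ S\le C\eps)\ge c$.

Given the walk, and until the cycle ends, selections follow a Poisson process of rate $k(X_t)$. So within time $C\eps$, with conditional probability at least $c$, a station is selected or $\zeta$ occurs. By iteration, the cycle lasts $A\eps\ell$ with probability at most $Ce^{-cA\ell}$.

For the other two criteria we use exponential martingales over a time $A\eps\ell$. With parameter $\pm\eps^{-1/2}$, the walk moves by $A\ell\sqrt\eps$ with probability at most $2e^{-A\ell/3}$. A Poisson variable of mean $A\eps\ell/\bar h\ge A\ell/2$ reaches four times its mean with probability at most $e^{-A\ell}$.

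We fix $A$ so that each cycle becomes abnormal with conditional probability at most $C\eps^3$. By \eqref{eq par}, \eqref{eq k} and $\E\zeta\le2$, the expected number of cycles is at most $C\eps^{-2}$. Thus
\begin{equation}\label{eq abn}
\P(\text{some cycle becomes abnormal})\le C\eps .
\end{equation}

\noindent
6. \emph{The size of $a^*$ and the number of selections.} Before $\zeta$, both $\ell\delta^2/\tau$ and $\bar h/\tau$ are at most $\omega^2$. Taylor's formula gives
\begin{equation}\label{eq taylor}
\begin{aligned}
\frac{I(P+\delta a)+I(P-\delta a)-2I(P)}{2\delta^2}&=-\frac{a^2}{2I(P)}\big(1+O(\omega^2)\big),\\
\frac{(\tau-\bar h)^{\pm1/2}-\tau^{\pm1/2}}{\bar h}&=\mp\frac{\tau^{\pm1/2}}{2\tau}\big(1+O(\omega^2)\big).
\end{aligned}
\end{equation}
Roundings decrease the mean of $I(P)$, by concavity. The drift of $a^*$ is therefore at most
\[
\frac{a^*}{2\tau}\big(1-(1+\xi)^2+O(\omega^2)\big)\le C_1\frac{a^*}{\tau}(\sqrt d+\omega).
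\]
Let $\Pi_0=1$, and multiply $\Pi$ at each later decision time by $1-2C_1(\sqrt d+\omega)\bar h/\tau$, evaluated just before that time. A decision time at worst halves $a^*$, so $\Pi a^*$ is a supermartingale on $[0,\zeta]$. The sum of $(\sqrt d+\omega)\bar h/\tau$ over the levels $\tau\ge\eps\ell^4$ is $O(\ell\sqrt d+\ell^{-1/2})$, so $\Pi\ge1/2$ there. In addition, the positive process $\log(\tau/\eps)$ drops by at least $\bar h/\tau$ at each decision time. Hence $\Pi a^*\log(\tau/\eps)$ has drift at most $-ca^*/\tau$. We deduce that
\begin{equation}\label{eq astar}
\E a_S^*\le C\ \text{ for all stopping times }S\le\zeta,\qquad\E\int_0^\zeta\frac{a_t^*}{\tau_t}\ud t\le C\ell .
\end{equation}

Split $[0,\zeta)$ into at most $C\ell$ blocks $\{\bar\tau<\tau\le2\bar\tau\}$, with $\bar\tau=1,\frac12,\frac14,\dots$ While $s$ is within reach in such a block, we have $a\asymp I(s)/\sqrt{\bar\tau}$ and $|P-s|\le ab$. Apply \eqref{eq occP} at the beginning $S$ of the block, where $\min(P_S,1-P_S)\le CI(P_S)\le C\sqrt{\bar\tau}\,a_S^*$. By \eqref{eq astar} and $\delta\le b$, the expected time during which $s$ is within reach in the block is at most $Cb\bar\tau/I(s)$. Multiplying by the rate $\lambda$, we get
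\begin{equation}\label{eq count}
\E\,\#\{\text{selections of $s$ in the block }\bar\tau\}\le C\frac{d\,\bar\tau^{3/2}}{\eps I(s)} .
\end{equation}

\noindent
7. \emph{Verification.} Let $B_t:=\sqrt{\tau_t}\,I(P_t)=\tau_ta_t^*$. Before the first rounding, $B\ge I(p)$. By \eqref{eq taylor}, the drift of $B_t+\int_0^ta_r\ud r$, roundings excluded, is
\[
a-\frac{a^2}{2a^*}-\frac{a^*}2+O(a^*\omega^2)=-\frac{a^*\xi^2}2+O(a^*\omega^2)\ge-Ca^*\big((y^\circ)^2+\omega^2\big).
\]
By \eqref{eq var}, the rounding which opens a cycle with mesh $N$ lowers the mean of $B$ by at most $Ca^\circ\delta^2\|NP^\circ\|$. For the first cycle this is at most $C\eps$. If $y^\circ>\sqrt d$, it is at most $Ca^\circ\eps(y^\circ)^2$, because $\delta^2\le\eps d$.

In the remaining case, let $N_-$ and $y_-^\circ$ refer to the previous cycle, and let $s$ be the selected station. Both $N_-P^\circ$ and $(N-N_-)s$ are integers, and $|P^\circ-s|\le b/(\delta N_-)$. With \eqref{eq xi}, we obtain
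\[
\|NP^\circ\|=\|(N-N_-)(P^\circ-s)\|\le\frac b\delta\,\frac{|N-N_-|}{N_-}\le C\frac b\delta(y_-^\circ+y^\circ+\omega^\circ).
\]
Since $\delta b\le\eps^{3/2}$ and $\sqrt\eps\le\omega^\circ$, the loss is at most
\[
Ca^\circ\big(\eps(y_-^\circ)^2+\eps(y^\circ)^2+\eps^{3/2}\omega^\circ\big).
\]

Each cycle lasts at most $A\eps\ell$, and consecutive cycles have comparable values of $a^\circ$. Summing up,
\begin{equation}\label{eq final}
I(p)-\E\int_0^\zeta a_t\ud t\le\E B_\zeta+C\eps+C\,\E\int_0^\zeta a_t^*\omega_t^2\ud t+C\,\E\sum_{\text{cycles}}a^\circ\big(\eps\ell(y^\circ)^2+\eps^{3/2}\omega^\circ\big).
\end{equation}
By the definition of $\zeta$, \eqref{eq abn} and \eqref{eq astar}, we have $\E B_\zeta\le C\eps+\eps\ell^4\,\E a_\zeta^*\le C\eps\ell^4$. By \eqref{eq astar}, the integral on the right is also at most $C\eps\ell^4$.

In the last sum, the first cycle contributes at most $C\eps$. A cycle opened by $s$ in the block $\bar\tau$ has
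\[
a^\circ\asymp\frac{I(s)}{\sqrt{\bar\tau}},\qquad y^\circ\asymp\frac{q_s\delta I(s)}{\sqrt{\bar\tau}},\qquad\omega^\circ\asymp\sqrt{\frac{\eps\ell^3}{\bar\tau}} .
\]
By \eqref{eq count}, \eqref{eq stations} and $\delta^2\le\eps d$, each block contributes at most
\[
C\sum_s\Big(\ell\,\frac{\delta^2}d\,q_s^2d^2I(s)^2+d\,\eps\ell^{3/2}\Big)\le C\eps\ell^3 .
\]
There are at most $C\ell$ blocks, so \eqref{eq final} implies \eqref{eq goal}.\qed

\section{Conclusions}\label{se concl}

In the driftless model, the error of the multi-mesh scheme with a uniform time grid, a rich control set and $\theta=0$ is $h+(\delta^3h)^{2/7}+\delta^{4/3}$ up to logarithms. No choice of controls, fine time grid or viscosity gives an order above $4/3$ in $\delta$. By Remark \ref{re interp}, neither does another linear monotone interpolation that reproduces affine functions. The limited higher order interpolation suggested in \cite{BCR} falls outside this lower bound.

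The upper bound uses many meshes, so it concerns attainable accuracy and does not show a saving in computational cost. We have not determined the least number of controls that it needs, the correct power of the logarithm, or the order in the presence of a drift or a non-linear driver.

\section{Appendix}

We use the notation of Section \ref{se order}.

\begin{Lemma}\label{le walk}
Let $G$ be Lipschitz, and let $G''$ be a signed measure of total variation $M_G<\infty$. With $W$ independent of $\rho$,
\[
|\E G(X_\rho)-\E G(x+W_\rho)|\le CM_G\delta^2 .
\]
If $\gamma\le1$, then also $|\E G(X_\rho)-\E G(x+W_1)|\le CM_G(\gamma+\varsigma+\delta^2)$.
\end{Lemma}

\begin{proof}
Up to an affine function, $G(y)=\frac12\int(|y-z|-|z|)\,G''(\mathrm dz)$. So we may take $G=|\cdot-z|$. Since $|y|$ is a constant multiple of $\int(1-\cos\xi y)\xi^{-2}\ud\xi$,
\[
|\E G(X_t)-\E G(x+W_t)|\le C\int_\R\big|e^{-t\psi(\xi)}-e^{-t\xi^2/2}\big|\frac{\mathrm d\xi}{\xi^2},\qquad\psi(\xi):=\frac{1-\cos\delta\xi}{\delta^2}.
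\]
On the period of $\psi$ centred at $0$, we have $c\xi^2\le\psi\le\xi^2/2\le\psi+\delta^2\xi^4$. This period contributes at most $C\delta^2/\sqrt t$. On the $m$-th period, $m\ne0$, we have $\xi^{-2}\le C\delta^2/m^2$, and each exponential has integral at most $C/\sqrt t$. The total is thus at most $C\delta^2/\sqrt t$.

Now $\rho\ge\sum_jh_je_j$ with standard exponential variables $e_j$, and $\sum_jh_j=1$. Jensen's inequality gives $\E\rho^{-1/2}\le\E e_0^{-1/2}<\infty$, which proves the first claim.

Finally, $F(t):=\E|x-z+W_t|$ has derivative $\Phi'((x-z)/\sqrt t)/\sqrt t$. Hence $|F'(1)|\le1$ and $|F(t)-F(1)-(t-1)F'(1)|\le C(t-1)^2$ for all $t\ge0$, uniformly in $x,z$. The second claim follows.
\end{proof}

The next lemma is a discrete form of the occupation time formula. Here $[y,y']$ is the segment between $y$ and $y'$, in either order.

\begin{Lemma}\label{le occ}
Fix a strategy, a finite stopping time $S$, a Borel set $D$ and $k,H,a_0>0$. Let $Y=mP+m'X$ for constants $m,m'$, and $y_r:=\delta(ma_r+m')$. Writing $\E_S$ for the expectation given $\cF_S$, we have
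\begin{align}
\E_S\int_S^{S+H}\1_{\{Y_r\in D,\ |y_r|\ge k\}}\ud r&\le\frac{2\delta^2}{k^2}\,\E_S\Big[|Y_{S+H}-Y_S|\,\big|D^k\cap[Y_S,Y_{S+H}]\big|\Big],\label{eq occY}\\
\E_S\int_S^\infty\1_{\{P_r\in D,\ |a_r|\ge a_0\}}\ud r&\le\frac4{a_0^2}\,|D^{\delta a_0}|\min(P_S,1-P_S).\label{eq occP}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Psi''=\1_{D^k}$, with $\Psi(Y_S)=\Psi'(Y_S)=0$. As $\Psi$ is convex, roundings do not decrease the mean of $\Psi(Y)$. The jumps of $X$ give $\Psi(Y)$ the drift
\[
\frac{\Psi(Y_r+y_r)+\Psi(Y_r-y_r)-2\Psi(Y_r)}{2\delta^2}\ge\frac{k^2}{2\delta^2}\1_{\{Y_r\in D,\ |y_r|\ge k\}} .
\]
Since $\Psi(y)\le|y-Y_S|\,|D^k\cap[Y_S,y]|$, we obtain \eqref{eq occY}. For \eqref{eq occP}, take $Y=P$ and $k=\delta a_0$. Then use $\E_S|P_{S+H}-P_S|\le2\min(P_S,1-P_S)$ and let $H\to\infty$.
\end{proof}

Smallest denominators in short intervals of equal length are studied in detail in \cite{CH,Mar}. We only need an elementary bound, for intervals of unequal lengths.

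\begin{Lemma}\label{le denom}
Let $\Delta_i\subset[0,1]$ be disjoint intervals of length at least $\beta>0$, and let $q_i$ be the least denominator of a fraction in $\Delta_i$. Then $\sum_iq_i^2|\Delta_i|^2\le C\log^2(2/\beta)$.
\end{Lemma}

\begin{proof}
We have $q_i\le2/\beta$. Group the intervals according to $Q\le q_i<2Q$ and $r\le|\Delta_i|<2r$, where $Q$ and $r$ are powers of $2$. There are at most $C\log^2(2/\beta)$ groups. The intervals with $Q=1$ contribute at most $1$.

Let $Q\ge2$, and let $p$ lie in the middle third of an interval of the group. By Dirichlet's theorem there is a fraction $m/n$ with $1\le n<Q$ and $|p-m/n|\le1/(nQ)$. It lies outside the interval, so $n\le3/(Qr)$. For each $n$, the set $\{p\in[0,1]:\|np\|\le1/Q\}$ has measure at most $2/Q$. The intervals of the group therefore have total length at most $18/(Q^2r)$. Their contribution is at most $4Q^2\cdot2r\cdot18/(Q^2r)=144$.
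\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} G.~Barles and E.~R.~Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations. \emph{Mathematics of Computation}, 76:1861--1893, 2007.

\bibitem{BS} G.~Barles and P.~E.~Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4:271--283, 1991.

\bibitem{BCR} C.~B\'en\'ezet, J.-F.~Chassagneux and C.~Reisinger. A numerical scheme for the quantile hedging problem. arXiv:1902.11228, 2019.

\bibitem{BNP} C.~B\'en\'ezet, C.~Nefzaoui-Blanchard and S.~Pulido. Error analysis for the numerical approximation of the quantile hedging problem. arXiv:2611.26673, 2026.

\bibitem{BET} B.~Bouchard, R.~Elie and N.~Touzi. Stochastic target problems with controlled loss. \emph{SIAM Journal on Control and Optimization}, 48:3123--3150, 2009.

\bibitem{BC} G.~Bouveret and J.-F.~Chassagneux. A comparison principle for PDEs arising in approximate hedging problems: application to Bermudan options. \emph{Applied Mathematics \& Optimization}, 2017. arXiv:1512.09189.

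\bibitem{Carr} P.~Carr. Randomization and the American put. \emph{Review of Financial Studies}, 11:597--626, 1998.

\bibitem{CH} H.~Chen and A.~Haynes. Expected value of the smallest denominator in a random interval of fixed radius. \emph{International Journal of Number Theory}, 19:1405--1413, 2023.

\bibitem{FL} H.~F\"ollmer and P.~Leukert. Quantile hedging. \emph{Finance and Stochastics}, 3:251--273, 1999.

\bibitem{JPR} E.~R.~Jakobsen, A.~Picarelli and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

\bibitem{Koc} M.~Kocan. Approximation of viscosity solutions of elliptic partial differential equations on minimal grids. \emph{Numerische Mathematik}, 72:73--92, 1995.

\bibitem{Kry} N.~V.~Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electronic Journal of Probability}, 4(2):1--19, 1999.

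\bibitem{Mar} J.~Marklof. Smallest denominators. arXiv:2310.11251, 2023.

\bibitem{Rei} C.~Reisinger. The non-locality of Markov chain approximations to two-dimensional diffusions. \emph{Mathematics and Computers in Simulation}, 143:176--185, 2018.

\bibitem{RF} C.~Reisinger and P.~A.~Forsyth. Piecewise constant policy approximations to Hamilton--Jacobi--Bellman equations. \emph{Applied Numerical Mathematics}, 103:27--47, 2016.

\end{thebibliography}
\end{document}
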